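# THE SMOOTHNESS NEEDED FOR ROOT-n ESTIMATION OF A PARTIALLY LINEAR MODEL WITH FIXED CONTROLS AND NEAR EPOCH DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how smooth the nuisance functions must be for $\sqrt n$-consistent estimation of a partially linear model with dependent errors. The controls are nonrandom points of $[0,1]^k$, and the two nuisance functions are Hölder with average order $q$. The two errors are contemporaneously uncorrelated, have more than four moments, and need not be identically distributed. They and their product are near epoch dependent at rate $s^{-\theta}$, $\theta>1/2$, on an array that is strong mixing at a stated polynomial rate. In the worst case over designs, the critical order is

$$q^*=\frac k4+\frac{k}{8\theta}.$$

For every design, an explicit estimator is $\sqrt n$-consistent if $q\ge q^*$ and asymptotically linear if $q>q^*$. If $q<q^*$, there is a design (the time trend when $k=1$) on which every estimator fails to be $\sqrt n$-consistent at some fixed parameter value with stationary Gaussian errors. When the two Hölder orders are equal, we also obtain the exact minimax rate.

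JEL Classification Numbers: C14, C22

Keywords: Minimax rate, near epoch dependence, partially linear model, semiparametric estimator, stochastic equicontinuity, strong mixing.

## 1. INTRODUCTION

This paper finds the exact smoothness condition for $\sqrt n$-consistent estimation in a semiparametric time series regression. The model is the partially linear model of Robinson (1988), with $k$ nonrandom controls. Its errors are near epoch dependent (NED), may be heterogeneous, and are assumed to be orthogonal only contemporaneously.

The question arises from Andrews (1991), whose empirical process central limit theorem (CLT) for NED arrays was designed to yield asymptotic normality of semiparametric estimators. That theorem uses more than $(k+1)/2$ square integrable derivatives, or more than $k/2$ under strong mixing. Andrews (1994) develops the corresponding estimation theory. Recent work replaces stochastic equicontinuity by sample splitting (e.g., Ciganovic, D'Amario, and Tancioni (2026) and Yu, Chen, Du, and Li (2026)). The usual requirement of that approach is that the nuisance estimators converge faster than $n^{-1/4}$. For Hölder functions of order $q$, this again means $q>k/2$.

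With independent observations, $k/2$ is not the boundary. The relevant order is $k/4$; see Donald and Newey (1994), Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009), Cattaneo, Jansson, and Newey (2018), and Newey and Robins (2018). One might expect the same order to suffice whenever the errors are weakly dependent enough to obey a CLT.

We show that it does not. Suppose the NED numbers are $O(s^{-\theta})$ with $\theta>1/2$, and the moment and mixing conditions of Assumption A below hold. Then $\sqrt n$-consistent estimation is possible for all designs if and only if the average Hölder order $q$ is at least $q^*=k/4+k/(8\theta)$.

| NED exponent | Where it appears | $q^*$ |
|---|---|---|
| $\theta\downarrow1/2$ | scalar CLT of de Jong (1997) | $k/2$ |
| $\theta=1$ | sizes used by Andrews (1991) | $3k/8$ |
| $\theta\to\infty$ | independent errors | $k/4$ |

Thus the order $k/2$ that comes from empirical process methods can be lowered for each $\theta>1/2$. Yet no fixed order below $k/2$ suffices for all $\theta>1/2$, whatever estimator is used. We know of no earlier sharp smoothness threshold for this model under polynomially decaying dependence.

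The estimator fits the two nuisance functions on different observations, as in the double cross-fitting of Newey and Robins (2018). We choose these observations so that they are separated in time and interpolate stably for an arbitrary design. The bias to be removed is related to those studied by Nickell (1981) and by Mikusheva and Sølvsten (2023), who treat linear models with many regressors, iid errors, and feedback over finitely many periods.

The lower bounds disguise a random regression function as noise. Wang, Brown, Cai, and Levine (2008) use this idea with independent errors. Here the regression function is absorbed exactly into serial correlation, at a cost in the NED numbers that is quadratic, rather than linear, in its amplitude. Balakrishnan, Kennedy, and Wasserman (2023) show that first-order methods are optimal when smoothness is not assumed. In our setting the smoothness is known, and the obstacle is dependence.

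The scope of the results is as follows. The controls are fixed, or are conditioned upon, so feedback from the errors to the controls is not covered. The lower bounds concern one design for each set of exponents. They use correlation at leads and lags, and so do not apply when strict exogeneity is imposed.

Section 2 constructs the estimator and gives its asymptotic behavior. Section 3 proves the lower bounds. Section 4 treats the estimation of a variance around a smooth trend.

## 2. A ROOT-n CONSISTENT ESTIMATOR

### 2.1. *The Model*

We observe $(Y_i,D_i,z_i)$ for $i=1,\dots,n$, where

$$Y_i=\beta D_i+g(z_i)+U_i,\qquad D_i=f(z_i)+V_i. \tag{2.1}$$

The parameter of interest is $\beta\in R$. The design points $z_i\in[0,1]^k$ are nonrandom and otherwise arbitrary. All quantities may depend on $n$.

Let $\{\xi_i:i=0,\pm1,\dots\}$ be random elements, called the *base*. Its strong mixing number $\alpha(s)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $i$, all $A\in\sigma(\xi_j:j\le i)$, and all $B\in\sigma(\xi_j:j\ge i+s)$. For random variables $W_i$, put $W_i^{[s]}=E(W_i\mid\xi_{i-s},\dots,\xi_{i+s})$. We write $\|\cdot\|_p$ for the $L^p$ norm and $|\cdot|$ for Euclidean length or cardinality. Fix $\theta>1/2$, $r>2$, $K\ge1$, and $q_1,q_2>0$.

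ASSUMPTION A. (i) (Moments) *For all $i$, $EU_i=EV_i=EU_iV_i=0$, $EV_i^2\ge1/K$, and $\|U_i\|_{2r},\|V_i\|_{2r}\le K$.*

(ii) (Near epoch dependence) *For $W_i$ equal to each of $U_i$, $V_i$, and $U_iV_i$, we have $\|W_i-W_i^{[s]}\|_2\le K(1+s)^{-\theta}$ for all $i$ and $s\ge0$.*

(iii) (Mixing) *$\alpha(s)\le Ks^{-2\theta r/(r-2)}$ for all $s\ge1$.*[1]

For $u>0$, let $\|f\|_{C^u}$ be the largest of the sup norms of the derivatives of $f$ of order less than $u$ and the Hölder constants, with exponent $u-\lceil u\rceil+1$, of its derivatives of order $\lceil u\rceil-1$.

ASSUMPTION B (Smoothness). *$\|f\|_{C^{q_1}}\le K$ and $\|g\|_{C^{q_2}}\le K$.*

Define

$$q=\frac{q_1+q_2}2,\qquad a=\theta+\frac12,\qquad \rho_n=n^{-2qa/(2q+ka)},\qquad h=\frac1{\lceil n^{a/(2q+ka)}\rceil}. \tag{2.2}$$

Then $h^{2q}\asymp(nh^k)^{-a}\asymp\rho_n$. The exponent $2qa/(2q+ka)$ is increasing in $q$ and equals $1/2$ at $q=ka/(4a-2)=q^*$.

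Below, $C$ and $c$ are positive constants that depend only on $(k,q_1,q_2,\theta,r,K)$. The symbols $O_p$ and $o_p$ are uniform over all designs, all $\beta$, and all models that satisfy Assumptions A and B.

### 2.2. *Definition of the Estimator*

The construction uses the following form of the maximal volume argument (cf. the barycentric spanners of Awerbuch and Kleinberg (2008)). Matrix inequalities are in the positive semidefinite order.

LEMMA 1. *Every finite family of nonzero positive semidefinite $p\times p$ matrices has a subfamily of at most $p^2$ members whose sum dominates each member of the family.*

PROOF OF LEMMA 1. Choose from the family a basis $\Gamma_1,\dots,\Gamma_d$ of its linear span with maximal absolute determinant, computed in fixed coordinates on the span. By Cramer's rule, each member equals $\sum_l\lambda_l\Gamma_l$ with $|\lambda_l|\le1$. Hence it is at most $\sum_l\Gamma_l$. □

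Let $x_i\in R^p$ be the vector of monomials in $z_i$ of degree less than $\max(q_1,q_2)$. Take an integer $L\ge14p^2$ and put $m=\lfloor nh^k/L^2\rfloor$.

Partition $[0,1]^k$ into $h^{-k}$ cubes of side $h$. For each cube, list in increasing order the times $i$ at which $z_i$ lies in it. Cut this list into consecutive *batches* of $Lm$ times, discarding the remainder. Cut each batch into $L$ consecutive *groups* of $m$ times. Attach to each group its matrix $\sum x_ix_i'$. Within each batch, proceed as follows.

1. Apply Lemma 1 to all the groups. Let $A_1$ be the union of the selected groups. Remove them and their immediate neighbors in the list.
2. Apply Lemma 1 to the remaining groups. Let $A_2$ be the union of those selected. Remove them and their immediate neighbors in the original list.
3. Let $A_0$ be the union of the groups that are left.

The sets $A_0,A_1,A_2$ of a batch are more than $m$ time periods apart from one another. Let $T$ be the union of the sets $A_0$ over all batches. At most $h^{-k}Lm\le n/L$ times are discarded, and at most $6p^2$ groups are removed from each batch. Therefore

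$$|T|\ge n(1-7p^2/L)\ge n/2. \tag{2.3}$$

For $y\in R^n$ and $\nu=1,2$, define $P_\nu y\in R^T$ batch by batch: regress $y_i$ on $x_i$ over $A_\nu$, using the Moore–Penrose inverse, and evaluate the fit on $A_0$. Let $R_\nu y=y_T-P_\nu y$, where $y_T$ is the restriction of $y$ to $T$. The estimator is

$$\hat\beta=\frac{Q(D,Y)}{Q(D,D)},\qquad\text{where } Q(y,\tilde y)=(R_1y)'(R_2\tilde y). \tag{2.4}$$

Set $\hat\beta=0$ if this is undefined.

THEOREM 1. *Suppose Assumptions A and B hold.*

(a) *If $L=14p^2$, then $\hat\beta-\beta=O_p(n^{-1/2}+\rho_n)$. In particular, $\hat\beta$ is $\sqrt n$-consistent when $q\ge q^*$.*

(b) *If $q>q^*$ and $L=14p^2+\lceil\log n\rceil$, then*

$$\sqrt n(\hat\beta-\beta)=\Big[\frac1n\sum_{i=1}^nEV_i^2\Big]^{-1}\frac1{\sqrt n}\sum_{i=1}^nU_iV_i+o_p(1). \tag{2.5}$$

Comments: 1. Expansion (2.5) is that of the infeasible regression of $Y_i-EY_i$ on $D_i-ED_i$.

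2. By de Jong (1997, Thm. 2), a mean zero, $L^r$-bounded array $\{W_i\}$ that is NED of size $-1/2$ on a strong mixing base of size $-r/(r-2)$ satisfies $n^{-1/2}\sum W_i\to_dN(0,\Omega)$ if $\mathrm{Var}(n^{-1/2}\sum W_i)\to\Omega>0$. Suppose this variance condition holds for $W_i=U_iV_i$ and $n^{-1}\sum EV_i^2\to v$. Then (2.5) gives $\sqrt n(\hat\beta-\beta)\to_dN(0,\Omega/v^2)$.

3. The design may have gaps, ties, or singular local moment matrices, and its points may be visited in any order.

### 2.3. *Linear and Bilinear Forms in NED Random Variables*

Two lemmas are needed for Theorem 1. Both rest on the inequality $|\mathrm{Cov}(F,F')|\le8\alpha(s)^{1-2/r}\|F\|_r\|F'\|_r$, valid when $F$ depends on the base up to some time and $F'$ depends on it from $s$ periods later (Hall and Heyde (1980, Cor. A.2)). Under Assumption A(iii), this gives

$$|\mathrm{Cov}(F,F')|\le Cs^{-2\theta}\|F\|_r\|F'\|_r. \tag{2.6}$$

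LEMMA 2. *Let $W=(W_1,\dots,W_n)'$ have mean zero, satisfy $\|W_i\|_r\le2K^2$, and obey the bound in Assumption A(ii). Under Assumption A(iii), for all $w\in R^n$ and $s\ge1$,*

$$\|w'(W-W^{[s]})\|_2\le Cs^{1/2-\theta}|w|\quad\text{and}\quad\|w'W\|_2+\|w'W^{[s]}\|_2\le C|w|.$$

PROOF OF LEMMA 2. Let $\Delta_i=W_i^{[2s]}-W_i^{[s]}$. If $|i-j|\le8s$, then $|E\Delta_i\Delta_j|\le Cs^{-2\theta}$ by the NED bound. If $|i-j|>8s$, then $|E\Delta_i\Delta_j|\le C|i-j|^{-2\theta}$ by (2.6). The absolute row sums of the covariance matrix of $\Delta$ are thus at most $Cs^{1-2\theta}$, and so $\|w'\Delta\|_2\le Cs^{1/2-\theta}|w|$. Summing over $s,2s,4s,\dots$ proves the first bound. By (2.6), the covariance matrix of $W^{[1]}$ has bounded absolute row sums. This and the first bound give the second. □

LEMMA 3. *Let $m\ge16$ and $N\le n/m$. Let $u_b,w_b\in R^n$, $b=1,\dots,N$, have length at most one. Suppose the $u_b$ have disjoint supports, the $w_b$ have disjoint supports, and for each $b$ the supports of $u_b$ and $w_b$ are more than $m$ apart. Under Assumption A,*

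$$E\Big|\sum_{b=1}^N(u_b'V)(w_b'U)\Big|\le Cnm^{-a}+C\sqrt n\Big[m^{1/2-\theta}+\Big(\frac{\log n}m\Big)^{1/2}\Big]. \tag{2.7}$$

*The same bound holds with $V$ in place of $U$.*

PROOF OF LEMMA 3. Let $s=\lfloor m/16\rfloor$. By Lemma 2 and the Cauchy–Schwarz inequality, replacing $(V,U)$ by $(V^{[s]},U^{[s]})$ changes the sum in $L^1$ by at most $CNm^{1/2-\theta}\le Cnm^{-a}$. It remains to bound $V^{[s]\prime}MU^{[s]}$, where $M=\sum_bu_bw_b'$.

We have $M_{ij}=0$ for $|i-j|\le m$, and $\sum M_{ij}^2\le N$. For any sets $I$ and $J$,

$$\sum_{I\times J}|M_{ij}|\le\sum_b|I\cap\operatorname{supp}u_b|^{1/2}|J\cap\operatorname{supp}w_b|^{1/2}\le(|I||J|)^{1/2}. \tag{2.8}$$

For $d=1,2,4,\dots$, divide time into the intervals $(td,(t+1)d]$, indexed by $t$. Call an ordered pair $(I,J)$ of intervals of length $d$ *linked* if their indices differ by at least two while the indices of their parents of length $2d$ differ by at most one. The indices of a linked pair differ by two or three. Each $(i,j)$ with $|i-j|\ge2$ lies in exactly one linked product $I\times J$.

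If $M$ does not vanish on a linked product, then $4s\le m/4<d<n$. For such $d$ there are at most $8n/d$ linked pairs that meet $\{1,\dots,n\}^2$. Put

$$B_{IJ}=\sum_{I\times J}M_{ij}V_i^{[s]}U_j^{[s]}.$$

The base variables used by $I$ and by $J$ are at least $d/2$ periods apart. By (2.6) and (2.8),

$$|EB_{IJ}|\le Cd^{1-2\theta},\qquad\|B_{IJ}\|_r\le Cd. \tag{2.9}$$

Next, expand $EB_{IJ}^2$ and apply (2.6) to $V_i^{[s]}V_{i'}^{[s]}$ and $U_j^{[s]}U_{j'}^{[s]}$. Let $M_{IJ}$ be the $I\times J$ block of $M$. Let $\Sigma_I$ and $\Sigma_J$ be the covariance matrices of $V^{[s]}$ on $I$ and of $U^{[s]}$ on $J$. Their operator norms are bounded by Lemma 2. Hence

$$EB_{IJ}^2\le\operatorname{tr}(M_{IJ}'\Sigma_IM_{IJ}\Sigma_J)+Cd^{2-2\theta}\le C\sum_{I\times J}M_{ij}^2+Cd^{2-2\theta}. \tag{2.10}$$

Let $B_d$ be the sum of the $B_{IJ}$ of length $d$, and let $F_d$ be the sum of $M_{ij}^2$ over the corresponding products. If the indices of $I$ and $I'$ differ by $t\ge10$, the base variables used by $B_{IJ}$ and $B_{I'J'}$ are at least $td/4$ apart. By (2.6) and (2.9), their covariance is then at most $Cd^2(td)^{-2\theta}$ in absolute value. Each term has a bounded number of closer terms, and for these we use (2.10). Since $2\theta>1$, we obtain

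$$|EB_d|\le Cnd^{-2\theta},\qquad\mathrm{Var}(B_d)\le CF_d+Cnd^{1-2\theta}.$$

There are $O(\log n)$ values of $d$, all greater than $m/4$, and $\sum_dF_d\le n/m$. Thus

$$\sum_dE|B_d|\le Cnm^{-2\theta}+C(n\log n/m)^{1/2}+C\sqrt n\,m^{1/2-\theta}.$$

As $2\theta\ge a$, this proves (2.7). The argument used neither $EU_iV_i=0$ nor the NED property of $U_iV_i$, so it applies with $U=V$. □

PROOF OF THEOREM 1. For either choice of $L$, we have $m\ge n^c$ and $h\le n^{-c}$ for large $n$.

Consider one batch, and let $X_\nu$ be the matrix with rows $x_i'$, $i\in A_\nu$. By Lemma 1, $X_0'X_0\le LX_\nu'X_\nu$ for $\nu=1,2$. In particular, $\ker X_\nu\subset\ker X_0$. The block of $P_\nu$ for this batch is $X_0X_\nu^+$. It therefore reproduces polynomials exactly, has rank at most $p$, and has operator norm at most $\sqrt L$. Since batches are disjoint, $R_\nu$ has operator norm at most $2\sqrt L$.

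Identify $f$ and $g$ with their vectors of values on the design. On each cube, $f$ is within $Ch^{q_1}$ of a Taylor polynomial. Since $|A_0|\le Lm$ and $|A_\nu|\le p^2m$, the part of $R_\nu f$ that belongs to one batch has length at most $Ch^{q_1}\sqrt{Lm}$. The same reasoning applies to $g$. Summing squares over batches gives

$$|R_\nu f|\le C\sqrt n\,h^{q_1},\qquad|R_\nu g|\le C\sqrt n\,h^{q_2}. \tag{2.11}$$

Now expand:

$$\begin{aligned}Q(D,g+U)-\sum_{i\in T}U_iV_i={}&(R_1f)'R_2g+\big[(R_1f)'R_2U+(R_1V)'R_2g\big]\\&+\big[(P_1V)'P_2U-V_T'P_2U-(P_1V)'U_T\big].\end{aligned}$$

The first term is at most $Cnh^{2q}$ in absolute value. By Lemma 2 and (2.11), the first bracket has $L^2$ norm at most $C\sqrt{Ln}(h^{q_1}+h^{q_2})$.

Each term of the second bracket is a sum over batches of bilinear forms of rank at most $p$ and norm at most $L$. Each such form connects two different sets among $A_0,A_1,A_2$. Taking singular value decompositions within batches writes the term as $L$ times a sum of at most $p$ expressions covered by Lemma 3. As $m^{-a}\le CL^{2a}\rho_n$, we conclude that

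$$E\Big|Q(D,g+U)-\sum_{i\in T}U_iV_i\Big|\le CL^{1+2a}n\rho_n+Cn^{1/2-c}. \tag{2.12}$$

The same expansion with $(f,V)$ in place of $(g,U)$ gives $Q(D,D)=\sum_TV_i^2+o_p(n)$. Also $E|V_i^2-(V_i^{[s]})^2|\le Cs^{-\theta}$, while $\mathrm{Var}\sum_T(V_i^{[s]})^2\le Cns$ by (2.6). Taking $s=\lceil\sqrt n\rceil$ yields

$$Q(D,D)=\sum_{i\in T}EV_i^2+o_p(n). \tag{2.13}$$

By (2.3), the sum in (2.13) is at least $n/(2K)$.

Finally, $\hat\beta-\beta=Q(D,g+U)/Q(D,D)$, and $\|\sum_TU_iV_i\|_2\le C\sqrt n$ by Lemma 2. Part (a) follows from (2.12) and (2.13). In part (b), the right side of (2.12) is $o(\sqrt n)$ and $|T|/n\to1$. Lemma 2 gives $\|\sum_{i\notin T}U_iV_i\|_2\le C\sqrt{n/L}=o(\sqrt n)$, and (2.5) follows. □

## 3. LOWER BOUNDS

### 3.1. *The Design*

Throughout this section, $K$ is assumed to exceed a constant that depends only on $r$. This allows Assumption A to hold for Gaussian errors whose variances are of order one.

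Let $h$ be as in (2.2), and put $n_1=\lceil nh^{k-1}\rceil$. Partition $[0,1]^{k-1}$ into cubes of side $h$, with centers $y_0,y_1,\dots$. The *raster design* is

$$z_i=(j/n_1,\,y_l)\qquad\text{for } i=ln_1+j,\quad1\le j\le n_1. \tag{3.1}$$

When $k=1$, this is $z_i=i/n$. In this section we redefine $m=\lceil n_1h\rceil$, so that

$$h^{2q}\asymp m^{-a}\asymp\rho_n. \tag{3.2}$$

On this design, a slowly varying function of time is a smooth function of the controls. Let $\chi$ be a $C^\infty$ function supported in $(-1/2,1/2)^{k-1}$ with $\chi(0)=1$, and omit it when $k=1$. For a $C^\infty$ function $G$ on $R$, define

$$\tilde G(x,y)=\sum_l\chi\big((y-y_l)/h\big)\,G\big(n_1(l+x)/m\big).$$

Since $n_1/m\le1/h$, each differentiation costs at most a factor $C/h$. Hence, for $u\in\{q_1,q_2\}$ and large $n$,

$$\tilde G(z_i)=G(i/m),\qquad\|\tilde G\|_{C^u}\le Ch^{-u}\max_{j\le\lceil u\rceil}\sup_{[0,2n]}|G^{(j)}|. \tag{3.3}$$

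Fix a $C^\infty$ function $\psi$ supported in $[-1,1]$ such that $\sum_l\psi(t-l)^2=1$ for all $t$, where $l$ ranges over the integers. Then $\sum_i\psi(i/m)^2=m$.

### 3.2. *The Minimax Rate*

THEOREM 2. *Let $q_1=q_2=q$ and use the raster design. For large $n$, there are models $P_0$ and $\{P_\zeta\}$ satisfying Assumptions A and B, each with an iid base, such that*

(i) *under $P_0$, $\beta=0$ and $f=g=0$;*

(ii) *under each $P_\zeta$, the errors are iid Gaussian and $\beta=\beta_n\le-c\rho_n$;*

(iii) *the law of the sample under $P_0$ is exactly a mixture of its laws under the $P_\zeta$.*

*Moreover, for large $n$,*

$$\inf_{\tilde\beta}\ \sup\ P\big(|\tilde\beta-\beta|\ge c(n^{-1/2}+\rho_n)\big)\ge1/4, \tag{3.4}$$

*where the infimum is over all estimators and the supremum is over all models satisfying Assumptions A and B.*

Comments: 1. Theorems 1(a) and 2 show that $n^{-1/2}+\rho_n$ is the minimax rate when $q_1=q_2$. Because the lower bound uses an iid base, the rate does not improve if Assumption A(iii) is strengthened.

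2. The theorem also rules out adaptation. Take $k/4<q<k/2$ and choose $\theta>1/2$ with $q<q^*$. Let one class of models have iid Gaussian errors and nuisance functions of order $q$. Let a second class have $f=g=0$ and any errors that satisfy Assumption A. Each class admits a uniformly $\sqrt n$-consistent estimator, by Theorem 1 with a large value of $\theta$ or of $q$, respectively. By (i)–(iii), no single estimator has this property for both classes on the raster design. An estimator that works uniformly below the order $k/2$ with independent errors must give up robustness to weak dependence, even in models with no nuisance function.

The quadratic cost of hiding a signal comes from the next lemma.

LEMMA 4. *Let $N$ be standard normal and let $\zeta$ be an independent symmetric sign. For $0\le t\le1$, there is a function $F_t$ such that $F_t(N)$ has the law of $N+t\zeta$ and $|F_t(x)-x|\le t^2|x|$.*

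PROOF OF LEMMA 4. Let $\Phi_t$ be the distribution function of $N+t\zeta$, and put $F_t=\Phi_t^{-1}\circ\Phi_0$. Direct calculation gives $\partial_t\Phi_t(x)=-\tanh(tx)\,\partial_x\Phi_t(x)$. Differentiating $\Phi_t(F_t(x))=\Phi_0(x)$ in $t$ then gives $\partial_tF_t=\tanh(tF_t)$. Thus $|\partial_tF_t|\le t|F_t|$, and Gronwall's inequality yields $|F_t(x)-x|\le(e^{t^2/2}-1)|x|\le t^2|x|$. □

PROOF OF THEOREM 2. Let $\zeta_l$ be symmetric signs and let $\varepsilon_i,e_i$ be standard normal, all independent. Put $G(t)=\sum_l\zeta_l\psi(t-l)$. Then $EG(t)=0$, $EG(t)^2=1$, and each derivative of $G$ has a nonrandom bound. Let $\delta=c_0h^q$, with $c_0$ small, and let $\sigma^2=1-\delta^2$. Generate the data by

$$S_i=\sigma\varepsilon_i+\delta G(i/m),\qquad Y_i=S_i+e_i,\qquad D_i=S_i-e_i. \tag{3.5}$$

Let $P_\zeta$ be the law of the data given the signs. It has the form (2.1) with

$$\beta_n=-\frac{\delta^2}{2-\delta^2},\qquad f=\delta\tilde G,\qquad g=(1-\beta_n)\delta\tilde G,$$

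$$V_i=\sigma\varepsilon_i-e_i,\qquad U_i=\sigma\varepsilon_i+e_i-\beta_nV_i.$$

These errors are iid Gaussian, and $EU_iV_i=-\delta^2-\beta_n(2-\delta^2)=0$. Assumption B follows from (3.3) when $c_0$ is small. By (3.2), $\beta_n\le-c\rho_n$.

Let $P_0$ be the unconditional law. It has the form (2.1) with $\beta=0$, $f=g=0$, $U_i=Y_i$, and $V_i=D_i$. We have $EU_iV_i=ES_i^2-1=0$ and $EV_i^2=2$, so Assumption A(i) holds. To verify Assumption A(ii), we construct a copy of $S$ on a different base.

Write $\varepsilon=(\varepsilon^0+\varepsilon^1)/\sqrt2$, where $\varepsilon^0$ and $\varepsilon^1$ are independent standard Gaussian white noises indexed by the integers. Let $b_l$ be the unit vector with entries $m^{-1/2}\psi(i/m-l)$. Vectors $b_l$ whose indices have the same parity have disjoint supports. Put $N_l=b_l'\varepsilon^{\pi(l)}$, where $\pi(l)\in\{0,1\}$ is the parity of $l$. The $N_l$ are iid standard normal. They are independent of the residuals $\varepsilon^\pi-\sum_{\pi(l)=\pi}N_lb_l$.

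Adding $\delta G(i/m)$ to $\sigma\varepsilon_i$ amounts to replacing each $N_l$ by $N_l+t\zeta_l$, where $t=\delta\sqrt{2m}/\sigma$. By (3.2), $t^2\le Cm^{1-a}\to0$. Lemma 4 shows that $S$ has the same law as

$$S^*=\sigma\varepsilon+\frac\sigma{\sqrt2}\sum_l\big(F_t(N_l)-N_l\big)b_l.$$

At most two summands are nonzero at any time $i$. Hence

$$\|S_i^*-\sigma\varepsilon_i\|_4\le Ct^2m^{-1/2}\le C\delta^2\sqrt m\le Cc_0^2m^{-\theta}. \tag{3.6}$$

Take the iid base $\xi_i=(\varepsilon_i^0,\varepsilon_i^1,e_i)$. The variable $S_i^*$ depends only on the $\xi_j$ with $|i-j|<2m$, so the NED errors vanish for $s\ge2m$. For $s<2m$, approximate $S_i^*\pm e_i$ and $S_i^{*2}-e_i^2$ by substituting $\sigma\varepsilon_i$ for $S_i^*$. By (3.6) and Hölder's inequality, the $L^2$ errors are at most $Cc_0^2m^{-\theta}\le K(1+s)^{-\theta}$ when $c_0$ is small. This proves (i)–(iii).

Any estimator misses either $0$ or $\beta_n$ by at least $|\beta_n|/2$. By (iii), it therefore misses the true value by this amount with probability at least $1/2$ under $P_0$ or under some $P_\zeta$.

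For the term $n^{-1/2}$, take $f=g=0$ and independent standard normal errors, and compare $\beta=0$ with $\beta=n^{-1/2}$. The Kullback–Leibler divergence is $1/2$, so the total variation distance is at most $1/2$. Under one of these two models, the estimator errs by at least $n^{-1/2}/2$ with probability at least $1/4$. The two bounds together give (3.4). □

### 3.3. *A Fixed Stationary Process*

The unfavorable models in Theorem 2 change with $n$ and include nonstationary errors. Neither feature is needed for the failure of $\sqrt n$-consistency. The next result also allows unequal Hölder orders.

THEOREM 3. *Let $q_1,q_2>0$ and use the raster design. For any sequence of estimators $\tilde\beta_n$, there are $\beta$, $f$, $g$, and a stationary Gaussian sequence $(U_i,V_i)$, none depending on $n$, that satisfy Assumptions A and B with an iid base and for which*

$$\limsup_{n\to\infty}P\big(|\tilde\beta_n-\beta|\ge\rho_n/\log^3n\big)\ge1/2.$$

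*In particular, if $q<q^*$, then $\sqrt n(\tilde\beta_n-\beta)$ is not bounded in probability under this model.*

The Gaussian counterpart of Lemma 4 is as follows.

LEMMA 5. *Let $\{G_i\}$ be a centered stationary Gaussian sequence with unit variance whose autocovariances vanish at lags of $2m$ or more. Let $\{\varepsilon_i\}$ be an independent standard Gaussian white noise, and let $\sigma>0$. Then $\{\sigma\varepsilon_i+\delta G_i\}$ has the law of a moving average $\{\sum_{j=0}^{2m}c_j\varepsilon_{i-j}\}$ with $\sum_{j\ge1}c_j^2\le2m\delta^4/\sigma^2$.*

PROOF OF LEMMA 5. Let $\int$ denote the average over frequencies. Write the spectral density as $\sigma^2(1+u)$, normalized so that its average is the variance. Here $u\ge0$ is a trigonometric polynomial, and $\int u^2\le4m\delta^4/\sigma^4$ by Parseval's identity. The Wold representation is a moving average of order at most $2m$. Kolmogorov's formula gives

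$$c_0^2=\sigma^2\exp\int\log(1+u)\ge\sigma^2\Big(1+\int u-\frac12\int u^2\Big).$$

Subtracting this from $\sum_jc_j^2=\sigma^2(1+\int u)$ gives the bound. □

PROOF OF THEOREM 3. We build the model in steps. After each step, $f$ and $g$ are $C^\infty$, and $(U,V)$ is centered stationary Gaussian with $EU_iV_i=0$. Start with $\beta=0$, $f=g=0$, and independent standard Gaussian white noises $U$ and $V$. Step $j$ is given a tolerance $\tau_j\le2^{-j-2}$. Condition (b) below ensures that $|\beta|\le1$ and $1\le EV_i^2\le2$ throughout.

*One step.* For a large sample size $n$, let $G_1,\dots,G_4$ be independent copies of

$$G(t)=m^{-1/2}\sum_l\psi(t-l/m)\varepsilon_l,$$

where the $\varepsilon_l$ are iid standard normal. Take these copies to be independent of the current errors. The sequence $G(i/m)$ satisfies the conditions of Lemma 5.

Each derivative of $G$ is Gaussian with bounded variance. By Jensen's inequality, the integral of its square over a unit interval has a bounded exponential moment. Take a union bound over the unit intervals of $[0,2n]$ and use the inequality $\sup F^2\le2\int(F^2+F'^2)$ on each of them. Together with (3.3), this shows that, with probability tending to one,

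$$\|\tilde G_l\|_{C^u}\le Ch^{-u}\sqrt{\log n}\qquad\text{for } l=3,4\text{ and }u=q_1,q_2. \tag{3.7}$$

Put $\delta_f=h^{q_1}/\log n$, $\delta_g=h^{q_2}/\log n$, and $\delta^2=\delta_f\delta_g\asymp\rho_n/\log^2n$. Holding $\beta$ fixed in (2.1), consider two modifications. In the middle column, the processes are evaluated at $i/m$.

| | Added to $(U_i,V_i)$ | Added to $(g,f)$ |
|---|---|---|
| I | $\delta(G_1,G_2)$ | $(\delta_g\tilde G_3,\ \delta_f\tilde G_3)$ |
| II | $\delta(G_1,G_1)$ | $(\delta_g\tilde G_4,\ \delta_f\tilde G_3)$ |

In both cases, the increment to $(Y_i-\beta D_i,D_i)$ is a centered Gaussian sequence. Its autocovariance is that of $G(i/m)$ times the matrix

$$\begin{pmatrix}\delta^2+\delta_g^2&\delta^2\\ \delta^2&\delta^2+\delta_f^2\end{pmatrix}.$$

After averaging over $G_3$ and $G_4$, the two modifications therefore give the same law of the sample.

Under I, the errors remain uncorrelated, and the true coefficient is still $\beta$. Under II, the new errors have $EU_iV_i=\delta^2$. In that case put $\Delta=\delta^2/EV_i^2\in[\delta^2/2,\delta^2]$ and replace $(\beta,g,U)$ by $(\beta+\Delta,\,g-\Delta f,\,U-\Delta V)$. This leaves the data unchanged and restores orthogonality. The true coefficient under II is thus $\beta+\Delta$.

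It follows that, for one of the two modifications, $\tilde\beta_n$ errs by at least $\delta^2/4$ with averaged probability at least $1/2$. Adopt that modification. Fix realizations of $G_3$ and $G_4$ that satisfy (3.7) and for which the conditional error probability is at least $1/2-o(1)$.

By (3.7), the functions added to $f$ and $g$ have norms $O((\log n)^{-1/2})$ in $C^{q_1}$ and $C^{q_2}$, respectively. The further change in $g$ under II satisfies

$$\|\Delta f\|_{C^{q_2}}\le\delta^2\|f_{\rm old}\|_{C^{q_2}}+\delta_f^2\|\delta_g\tilde G_3\|_{C^{q_2}}\to0,$$

where $f_{\rm old}$ is the $C^\infty$ function from the previous step. Also $\delta^2m^a\to0$ by (3.2). At step $j$ we can therefore choose $n=n_j>n_{j-1}$, with corresponding values $m_j$ and $\delta_j$, so that:

(a) under the new model, $P(|\tilde\beta_{n_j}-\beta|\ge\delta_j^2/4)\ge1/2-1/j$;

(b) $\delta_j$ and the changes in $\beta$, in $f$ (in $C^{q_1}$), and in $g$ (in $C^{q_2}$) are at most $\tau_j$;

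(c) $9\delta_j^2(2m_j)^a\le\tau_j^2$.

*Passage to the limit.* The sample of size $n_j$ is Gaussian with a nonsingular covariance matrix. Its law is thus continuous in total variation as a function of its mean and covariance. After step $j$, require the later tolerances to be so small that all later steps together change this law by less than $1/j$ and change $\beta$ by less than $\delta_j^2/8$.

By (b), the coefficients converge, the functions converge in their Hölder norms, and the errors converge in $L^2$. The limiting model satisfies Assumptions A(i) and B, and under it

$$P\big(|\tilde\beta_{n_j}-\beta|\ge\delta_j^2/8\big)\ge1/2-2/j.$$

For large $j$, $\delta_j^2/8\ge\rho_{n_j}/\log^3n_j$.

*Verification of near epoch dependence.* The reduced form error $(U_i+\beta V_i,V_i)$ is unaffected by the reparametrization in II. In the limit it equals a standard bivariate white noise plus $\sum_j\sum_{l=1}^2v_{jl}G_{jl}(i/m_j)$. Here the processes are independent, and the nonrandom vectors $v_{jl}\in R^2$ satisfy $|v_{jl}|\le3\delta_j$.

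For each nonzero $v_{jl}$, split off from the white noise an independent component of variance $\tau_j$ in the direction of $v_{jl}$. This is possible because $2\sum_j\tau_j<1$. By Lemma 5, the sum of this component and $v_{jl}G_{jl}$ can be represented as a moving average of order $2m_j$. By (c), its lagged part has $L^2$ norm at most

$$9\delta_j^2(2m_j/\tau_j)^{1/2}\le\tau_j(2m_j)^{-\theta}.$$

Let $\xi_i$ collect the time $i$ innovations of all these moving averages and the remaining white noise. This base is iid. Given $s$, the components with $2m_j\le s$ are functions of $\xi_{i-s},\dots,\xi_i$. Each other component is within $\tau_j(1+s)^{-\theta}$ in $L^2$ of a linear function of $\xi_i$. Summing over $j$ and $l$ gives Assumption A(ii) for $U$ and $V$. The approximation errors are Gaussian, so the same bounds hold in $L^4$ up to an absolute constant. Hölder's inequality then gives Assumption A(ii) for $U_iV_i$. □

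## 4. EXAMPLE

The same threshold governs the estimation of the variance of a series around a smooth trend. Suppose

$$D_i=f(i/n)+V_i,\qquad EV_i=0,\qquad EV_i^2=v,\qquad\|f\|_{C^q}\le K. \tag{4.1}$$

Assume that $\|V_i\|_{2r}\le K$, that $V_i$ and $V_i^2$ satisfy the bound in Assumption A(ii), and that Assumption A(iii) holds. Take $K$ as in Section 3. With independent errors, the critical order for estimating $v$ is $1/4$ (see Wang, Brown, Cai, and Levine (2008)). Estimators for dependent errors include those of Hall and Van Keilegom (2003) and, in the finitely dependent case, Tecuapetla-Gómez and Munk (2017).

Define $\hat v=Q(D,D)/|T|$, with $k=1$, $q_1=q_2=q$, and $L=14p^2$. The proof of (2.12), applied with $(f,V)$ in place of $(g,U)$, gives

$$\hat v-v=\frac1{|T|}\sum_{i\in T}(V_i^2-v)+O_p(\rho_n)+o_p(n^{-1/2}). \tag{4.2}$$

The first term is $O_p(n^{-1/2})$ by Lemma 2.

Conversely, the series $S$ in (3.5) has two descriptions that satisfy (4.1). In one, there is no trend and the errors are NED with variance $1$. In the other, the trend is $\delta\tilde G$ and the errors are iid with variance $1-\delta^2$. Since $\delta^2\asymp\rho_n$, every estimator errs by at least $c\rho_n$ with probability at least $1/2$ under some admissible model. Hence $v$ can be estimated at rate $\sqrt n$, uniformly over this class, if and only if

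$$q\ge\frac14+\frac1{8\theta}.$$

## FOOTNOTES

[1] A sequence is of size $-b$ if it is $O(s^{-b-\epsilon})$ for some $\epsilon>0$. Andrews (1991, Assumption B) uses NED size $-1$ and mixing size $-2r/(r-2)$. These are the rates in Assumptions A(ii) and A(iii) for some $\theta>1$. The sizes $-1/2$ and $-r/(r-2)$ of de Jong (1997) are the same rates for some $\theta>1/2$.

## REFERENCES

Andrews, D. W. K. (1991) An empirical process central limit theorem for dependent non-identically distributed random variables. *Journal of Multivariate Analysis* **38**, 187–203. Cowles Foundation Discussion Paper No. 907.

Andrews, D. W. K. (1994) Asymptotics for semiparametric econometric models via stochastic equicontinuity. *Econometrica* **62**, 43–72.

Awerbuch, B. and R. Kleinberg (2008) Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* **74**, 97–114.

Balakrishnan, S., E. H. Kennedy, and L. Wasserman (2023) The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

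Cattaneo, M. D., M. Jansson, and W. K. Newey (2018) Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* **34**, 277–301.

Ciganovic, M., F. D'Amario, and M. Tancioni (2026) Double machine learning for time series. arXiv:2603.10999.

de Jong, R. M. (1997) Central limit theorems for dependent heterogeneous random variables. *Econometric Theory* **13**, 353–367.

Donald, S. G. and W. K. Newey (1994) Series estimation of semilinear models. *Journal of Multivariate Analysis* **50**, 30–40.

Hall, P. and C. C. Heyde (1980) *Martingale Limit Theory and Its Application.* Academic Press, New York.

Hall, P. and I. Van Keilegom (2003) Using difference-based methods for inference in nonparametric regression with time series errors. *Journal of the Royal Statistical Society, Series B* **65**, 443–456.

Mikusheva, A. and M. Sølvsten (2023) Linear regression with weak exogeneity. arXiv:2308.08958.

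Newey, W. K. and J. M. Robins (2018) Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Nickell, S. (1981) Biases in dynamic models with fixed effects. *Econometrica* **49**, 1417–1426.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009) Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305–1321.

Robinson, P. M. (1988) Root-N-consistent semiparametric regression. *Econometrica* **56**, 931–954.

Tecuapetla-Gómez, I. and A. Munk (2017) Autocovariance estimation in regression with a discontinuous signal and m-dependent errors: A difference-based approach. *Scandinavian Journal of Statistics* **44**, 346–368.

Wang, L., L. D. Brown, T. T. Cai, and M. Levine (2008) Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics* **36**, 646–664.

Yu, S., Y. Chen, J.-H. Du, and G. Li (2026) Semiparametric inference for dynamic causal effects from observational time series. arXiv:2609.27531.
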